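# A SHORT PROOF OF THE OPTIMALITY OF EMPIRICAL SHANNON INFORMATION IN THE SEARCH FOR SIGNIFICANT VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear model has $t$ binary variables, a fixed number $s$ of which are significant, and IID finitely supported noise. A theorem of Malyutov and Sadaka concerns the test that selects the $s$-set of maximal empirical Shannon information. Under a maximin random design its error probability is exponentially small at every rate below a constant $\mathcal C(s)$, and no static strategy has arbitrarily small mean error probability at a higher rate. We give a short, self-contained proof, covering mixed designs, the maximum likelihood test and the converse. The direct part needs one summation over output sequences and the Cauchy–Schwarz inequality, and gives an explicit bound for finite samples.

## INTRODUCTION. STATEMENT OF THE RESULTS.

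Consider $N$ observations

$$z_i=\sum_{j=1}^s b_j\,x_i(\lambda_j)+e_i,\qquad i=1,\dots,N. \tag{1}$$

The design $\|x_i(\lambda)\|$ is an $N\times t$ matrix with entries $\pm1$. It is static, that is, chosen before any observation is made. The errors $e_i$ are IID, finitely supported and independent of everything else. The number $s$, the nonzero coefficients $b_j$ and the law of the errors stay fixed as $t\to\infty$. Thus the outputs lie in a fixed finite set $\mathcal Z$, and we put $m=|\mathcal Z|$.

A test must find the set $A=\{\lambda_1,\dots,\lambda_s\}$, and ties count as errors. The rate of a design is $(\log t)/N$. For a known model, the best rate was determined by Malyutov (1979) and Malyutov and Mateev (1980). Malyutov and Sadaka, cited below as MS, showed that a test which knows neither the coefficients nor the noise reaches the same rate. Our aim is a simpler proof of this result, their Theorem 2. As in Section 1 of MS, the mean error probability (MEP) refers to the uniform prior on ordered tuples $(\lambda_1,\dots,\lambda_s)$ of distinct indices.

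The empirical Shannon information (ESI) $\mathcal I(y^N,z^N)$ of two sequences is the mutual information of their joint empirical distribution. The test of MS is

$$T_s=\arg\max_{|B|=s}\ \mathcal I\big(x^N(B),z^N\big).$$

The maximum likelihood (ML) test knows the model. It scores $B$ by the sum of the likelihoods of its $s!$ orderings, or by the largest of them. Our proof applies to both versions.

In a random design the rows are independent. Row $i$ has a parameter $\beta_i\in[0,1]$, fixed or random, and given $\beta_i$ its entries are IID and equal to $1$ with probability $\beta_i$. We call this a *$\mu$-design* if $\mu$ is the average of the laws of $\beta_1,\dots,\beta_N$. This includes both drawing each $\beta_i$ from a mixture $\mu$ and dividing the rows in prescribed proportions.

Let $X(1),\dots,X(s)$ be IID signs with parameter $\beta$, and let $Z=\sum_j b_jX(j)+e$. For nonempty $V\subset[s]$ and for $j\in[s]$ put

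$$I_\beta(V)=I\big(X(V)\wedge Z\mid X(V^c)\big),\qquad I^1_\beta(j)=I\big(X(j)\wedge Z\big).$$

These are continuous functions of $\beta$. A subscript $\mu$ denotes their average under $\mu$. Define

$$J(\mu)=\min_{\emptyset\ne V\subset[s]}\frac{I_\mu(V)}{|V|},\qquad \mathcal C(s)=\sup_\mu J(\mu).$$

We keep the numbering of MS. Their first theorem, on testing the variables one at a time, is a by-product of our argument. Here $T_1$ selects the $s$ indices $\lambda$ with the largest ESI between the sequence of pairs $(\beta_i,x_i(\lambda))$ and $z^N$. For constant $\beta_i$ this is the test of MS. For mixtures the $\beta_i$ must be included, as the closing remark shows. The separate ML-test scores $\lambda$ by $\max_j\prod_i W_j(z_i\mid\beta_i,x_i(\lambda))$, where $W_j(\cdot\mid\beta,x)$ is the law of $Z$ when $X(j)$ is set to $x$.

**Theorem 1.** *Take a $\mu$-design, where $\mu$ is supported on $k$ points. Let $K=(N+1)^{2km}$ for $T_1$, and $K=s$ for the separate ML-test. If $\varepsilon>0$ and*

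$$\log(Kt)\le N\big(\min_j I^1_\mu(j)-\varepsilon\big),$$

*then* $\mathrm{MEP}\le s\exp\{-N\varepsilon^2/8m\}$.

The main theorem is the following.

**Theorem 2.** *i. Take any $\mu$-design. Let $K=(N+1)^{2^sm}$ for $T_s$, and $K=s!$ for the ML-test. If $\varepsilon>0$ and*

$$\log(Kt)\le N\big(J(\mu)-\varepsilon\big), \tag{2}$$

*then*

$$\mathrm{MEP}\le 2^s\exp\{-N\varepsilon^2/8m\}. \tag{3}$$

*In particular, if $t\to\infty$ and the rate tends to a limit below $J(\mu)$, both tests have MEP exponentially small in $N$. This remains true for $\mu_N$-designs with $\mu_N\to\mu$ weakly.*

*ii. The value $\mathcal C(s)$ is attained by a mixture with at most $2^s$ atoms, so part i applies to every limit rate below $\mathcal C(s)$. Conversely, every static design and test with MEP equal to $\gamma$, even if chosen with knowledge of the model, satisfy*

$$\big(1-\gamma-s^2/t\big)\log t\le N\,\mathcal C(s)+\log 2s. \tag{4}$$

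*Hence $\mathcal C(s)$ is the supremum of the limit rates that admit arbitrarily small MEP.*

**Remark.** Part ii of Theorem 2 in MS is printed with the limit rate equal to $\mathcal C(s)$. The margin $\varepsilon$ of their part i has to be understood there too. Indeed, for $s=1$, $e_i\equiv0$ and $t=N2^N$, the rate tends to $\mathcal C(1)=\log2$. But there are only $2^N$ outputs, so no test succeeds with probability above $1/N$.

**Remark.** Decoding by maximal empirical information is due to Goppa; see Csiszár and Körner (1981). D'yachkov and Rashad (1989) studied universal decoding in symmetric screening models. The proof in MS uses conditional types, a conditional Sanov theorem, a decomposition of divergences and a compactness argument. It is written for a single $\beta$, and the converse is quoted from earlier work. Moulin (2008) treats mixed designs in fingerprinting by the method of types, with a decoder that uses the time-sharing sequence. Scarlett and Cevher (2015) avoid types, but their threshold test needs the model.

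The closest arguments to ours are those of Lomnitz and Feder (2012) and Elkayam and Feder (2026) for a single sender. They control a maximized score by Markov's inequality and the normalization of Shtarkov (1987), fixing the output and averaging over a competing input.

Our tools are also known. Lemma 1.1 is Shtarkov's bound, and a similar polynomial domination underlies the universal threshold decoder of Hayashi (2009). Inequality (6) is the idea behind the no-hypercompression inequality of Barron (1985). Fractional moments are used in the manner of Gallager (1968). The converse follows Moulin (2008) in sampling the indices with replacement, which avoids the hypergeometric approximations of Scarlett and Cevher (2016). Our contribution is the following reduction of the direct part to these tools.

**Outline of the method.** A wrong set $B$ may share columns with $A$, and its other columns depend on those of $A$ through the $\beta_i$. An average over the columns of $B$ has to account for both effects. Instead, we *freeze all competing columns and sum over the outputs*. After exponentiation, the ESI of $B$ becomes a function of $z^N$ whose total mass is polynomial in $N$, whatever the columns of $B$ are. All sets that omit the same part $V$ of $A$ can then be added into one function of mass at most $Kt^{|V|}$. This function does not involve the columns in $V$, so it is unlikely to reach the true likelihood while its mass is exponentially smaller than $\exp\{NI_\mu(V)\}$.

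## NOTATIONS

| Symbol | Meaning |
|---|---|
| $[t]$ | the set $\{1,\dots,t\}$ |
| $V^c$ | the set $[s]\setminus V$ |
| $z^N$ | the sequence $(z_1,\dots,z_N)$ |
| $x_i(B)$ | the entries of row $i$ in the columns $B$ |
| $H(\cdot)$, $I(\cdot\wedge\cdot\mid\cdot)$ | entropy and conditional mutual information |
| $\mathcal H(z^N)$ | the entropy of the empirical distribution of $z^N$ |

Logarithms are natural.

## 1. PRELIMINARIES

From information theory we use only the nonnegativity of Kullback–Leibler divergence and the elementary rules for entropy (Cover and Thomas (1991), Chapter 2).

**Empirical information as a likelihood.**

**Lemma 1.1.** *Let $y^N$ be a sequence over an alphabet of $r$ letters. Put*

$$F(z^N\mid y^N)=\max_W\prod_{i=1}^N W(z_i\mid y_i),$$

*where $W$ runs over all stochastic matrices from that alphabet to $\mathcal Z$. Then*

$$F(z^N\mid y^N)=e^{N\mathcal I(y^N,z^N)-N\mathcal H(z^N)},\qquad \sum_{z^N\in\mathcal Z^N}F(z^N\mid y^N)\le (N+1)^{rm}. \tag{5}$$

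**Proof.** Let $n(a)$ count the indices with $y_i=a$, and let $n(a,c)$ count those with $(y_i,z_i)=(a,c)$. By nonnegativity of divergence, the maximum is attained at $W(c\mid a)=n(a,c)/n(a)$; rows with $n(a)=0$ may be taken uniform. Thus $-N^{-1}\log F$ is the empirical conditional entropy of $z$ given $y$, which proves the identity.

For fixed $y^N$, at most $(N+1)^{rm}$ such matrices arise as $z^N$ varies. Bound the maximum by the sum over these matrices. Each term has total mass $1$ on $\mathcal Z^N$. ∎

**Competing with the true likelihood.**

**Lemma 1.2.** *Let $(U_i,Y_i,Z_i)$, $i=1,\dots,N$, be independent triples with $Z_i\in\mathcal Z$. Let $p_i$ be the conditional law of $Z_i$ given $(U_i,Y_i)$, and put*

$$P=\prod_i p_i(Z_i\mid U_i,Y_i),\qquad I=\frac1N\sum_i I(Y_i\wedge Z_i\mid U_i).$$

*Let $0<\varepsilon\le1$. Let $G$ be a nonnegative function on $\mathcal Z^N$, determined by $U^N$, with $\sum_{z^N}G(z^N)\le e^{N(I-\varepsilon)}$. Then*

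$$\Pr\{G(Z^N)\ge P\}\le\exp\{-N\varepsilon^2/8m\}.$$

**Proof.** Let $q_i$ be the conditional law of $Z_i$ given $U_i$, and put $Q=\prod_i q_i(Z_i\mid U_i)$. Both $P$ and $Q$ are almost surely positive. Write $G$ for $G(Z^N)$. Given $U^N$, the law of $Z^N$ is $\prod_i q_i(\cdot\mid U_i)$, so

$$E\,\frac GQ\le E\sum_{z^N}G(z^N)\le e^{N(I-\varepsilon)}. \tag{6}$$

The variables $\xi_i=\log\big[p_i(Z_i\mid U_i,Y_i)/q_i(Z_i\mid U_i)\big]$ are independent, and their sum $\log(P/Q)$ has mean $NI$. We have $Ee^{-\xi_i}\le1$ and $Ee^{\xi_i}\le E[1/q_i(Z_i\mid U_i)]\le m$, hence $Ee^{|\xi_i|}\le m+1$. For $0\le\rho\le1$ the exponential series gives $e^{-\rho\xi}\le1-\rho\xi+\rho^2(e^{|\xi|}-1)$. Therefore

$$E\Big(\frac QP\Big)^{\rho}\le\prod_i\big(1-\rho E\xi_i+m\rho^2\big)\le e^{N(-\rho I+m\rho^2)}. \tag{7}$$

The indicator of $\{G\ge P\}$ is at most $(G/Q)^{\rho/2}(Q/P)^{\rho/2}$. By the Cauchy–Schwarz and Jensen inequalities, followed by (6) and (7),

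$$\big(\Pr\{G\ge P\}\big)^2\le\Big(E\,\frac GQ\Big)^{\rho}\,E\Big(\frac QP\Big)^{\rho}\le e^{N(-\rho\varepsilon+m\rho^2)}.$$

Take $\rho=\varepsilon/2m$. ∎

## 2. THE NOISELESS CASE

This section illustrates the method and is not needed for the proofs. Let $e_i\equiv0$ and $\beta_i\equiv\frac12$, and suppose that the $m=2^s$ sums $\pm b_1\pm\dots\pm b_s$ are distinct. Take $A=[s]$.

The ESI of $A$ has the largest possible value, $\mathcal H(z^N)$. A set $B$ ties with $A$ only if $z_i=f(x_i(B))$ for all $i$, where $f$ is one of $m^m$ functions. So the sets with $A\setminus B=V$ together fit at most $m^mt^{|V|}$ output sequences. The list of these sequences is determined by the columns outside $V$. Given those columns, $z^N$ is uniform on $2^{N|V|}$ sequences. Hence

$$\mathrm{MEP}\le m^m\sum_{\emptyset\ne V\subset[s]}\big(t\,2^{-N}\big)^{|V|},$$

which is exponentially small at every rate below $\log2$. With noise, the list becomes the function $G$ of Lemma 1.2, and its length becomes the mass of $G$.

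## 3. THE GENERAL CASE

The columns of a $\mu$-design are exchangeable, so in the direct parts we may assume $\lambda_j=j$. The hypotheses of both theorems force $\varepsilon\le\log2<1$, as Lemma 1.2 requires.

**Proof of Theorem 1**

For $T_1$, let $F_\lambda(z^N)=F(z^N\mid y^N)$ with $y_i=(\beta_i,x_i(\lambda))$. For the separate ML-test, let $F_\lambda$ be its score. By (5) or by definition, each test selects the $s$ largest values of $F_\lambda(z^N)$, each $F_\lambda$ has mass at most $K$, and

$$F_j(z^N)\ge P_j:=\prod_iW_j\big(z_i\mid\beta_i,x_i(j)\big),\qquad j\in[s].$$

Put $G=\sum_{\lambda>s}F_\lambda$, which has mass at most $Kt$. An error implies $G(z^N)\ge P_j$ for some $j\in[s]$. Apply Lemma 1.2 with $U_i=(\beta_i,x_i([t]\setminus[s]))$ and $Y_i=x_i(j)$, so that $P=P_j$ and $I=I^1_\mu(j)$. Summing over $j$ gives the bound. ∎

**Proof of Theorem 2**

*Part i.* For $T_s$, let $F_B(z^N)=F(z^N\mid x^N(B))$. For the ML-test, let $F_B$ be its score. By (5) or by definition, each test maximizes $F_B(z^N)$ over the $s$-sets $B$. In both cases the function $F_B$ is determined by the columns in $B$ and has mass at most $K$. Also $F_A(z^N)\ge P$, where $P$ is the true conditional probability of $z^N$ given the design.

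For nonempty $V\subset[s]$ put

$$G_V=\sum_{B:\ A\setminus B=V}F_B .$$

An error means that $F_B(z^N)\ge F_A(z^N)$ for some $B\ne A$, and then $G_V(z^N)\ge P$ for $V=A\setminus B$. The sum $G_V$ has at most $t^{|V|}$ terms, so by (2) its mass is at most

$$Kt^{|V|}\le(Kt)^{|V|}\le e^{N(I_\mu(V)-\varepsilon)}.$$

Apply Lemma 1.2 with

$$U_i=\big(\beta_i,\ x_i([t]\setminus V)\big),\qquad Y_i=x_i(V),\qquad Z_i=z_i .$$

No set $B$ in the sum meets $V$, so $G_V$ is determined by $U^N$. The pair $(U_i,Y_i)$ contains the whole row, so the $P$ of the lemma is the present one. Given $\beta_i$, the nonsignificant entries are independent of $(x_i(A),z_i)$, so $I=I_\mu(V)$. Summing the bound of the lemma over $V$ proves (3).

Finally, $\log K=O(\log N)$, and $J$ is continuous under weak convergence of $\mu$. So if the limit rate is below $J(\mu)$, condition (2) holds for all large $t$ with a fixed $\varepsilon>0$.

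*Part ii.* The vectors $(I_\beta(V))_{V\ne\emptyset}$, $0\le\beta\le1$, form a compact subset of $\mathbb R^{2^s-1}$. Their averages under all $\mu$ form its convex hull, which is compact, so $J$ attains its supremum. By Carathéodory's theorem, every point of this hull is a convex combination of at most $2^s$ points of the subset.

It remains to prove (4). Since (4) is linear in $\gamma$, we may condition on any randomization and assume that the design and the test are deterministic. We may also assume that the test names an $s$-set $\hat A$ for every $z^N\in\mathcal Z^N$. Let $\beta_i$ now be the fraction of entries $+1$ in row $i$, and let $\mu$ be the empirical distribution of $\beta_1,\dots,\beta_N$. Choose $V$ attaining the minimum in $J(\mu)$, so that $I_\mu(V)\le|V|\,\mathcal C(s)$.

Draw $\lambda_1,\dots,\lambda_s$ independently and uniformly from $[t]$, and generate $z^N$ by (1). For each $i$, the signs $x_i(\lambda_1),\dots,x_i(\lambda_s)$ are then exactly IID with parameter $\beta_i$. Writing $\lambda_V=(\lambda_j)_{j\in V}$, we get

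$$
\begin{aligned}
I(\lambda_V\wedge z^N\mid\lambda_{V^c})&=H(z^N\mid\lambda_{V^c})-NH(e_1)\\
&\le\sum_i\Big[H\big(z_i\mid x_i(\lambda_j),\,j\in V^c\big)-H(e_1)\Big]\\
&=\sum_iI_{\beta_i}(V)\ \le\ N|V|\,\mathcal C(s).
\end{aligned}\tag{8}
$$

The indices are distinct with probability at least $1-s^2/t$, and in that case they follow the prior. So the event $\hat A\ne\{\lambda_1,\dots,\lambda_s\}$ has probability at most $\gamma'=\gamma+s^2/t$. Outside this event, $z^N$ leaves at most $s^{|V|}$ possibilities for $\lambda_V$. Conditioning on whether the event occurs, as in Fano's inequality, gives

$$H(\lambda_V\mid z^N,\lambda_{V^c})\le\log2+|V|\log s+\gamma'|V|\log t. \tag{9}$$

The left sides of (8) and (9) add up to $H(\lambda_V\mid\lambda_{V^c})=|V|\log t$. Adding the two inequalities and dividing by $|V|$ proves (4).

By (4), strategies with MEP at most $\gamma<1$ have limit rate at most $\mathcal C(s)/(1-\gamma)$. Letting $\gamma\to0$ completes the proof. ∎

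**Remark.** The test $T_s$ pools all rows and never sees the $\beta_i$, yet it reaches $J(\mu)$ for every mixture. Separate testing cannot pool the rows in this way. Take $Z=X(1)+X(2)-X(3)$ without noise, and let $X(4)$ be nonsignificant. In each row let $\beta=\frac12$ with probability $\eta$, and otherwise let $\beta$ be $0$ or $1$ with equal probabilities. Then $\min_jI^1_\mu(j)>0$. Both $X(3)$ and $X(4)$ are marginally uniform, $\Pr\{|Z|=3\}=\eta/4$, and

$$\Pr\{|Z|=1,\ X(3)\ne Z\}=\eta/2,\qquad \Pr\{|Z|=1,\ X(4)\ne Z\}=3\eta/8 .$$

As $\eta\to0$, it follows that $H(X(3)\mid Z)\sim\frac12\eta\log\frac1\eta$ and $H(X(4)\mid Z)\sim\frac38\eta\log\frac1\eta$. For small fixed $\eta$, the law of large numbers then shows that pooled ESI ranks variable $4$ above variable $3$ with probability tending to $1$. This is why $T_1$ uses the $\beta_i$ in Theorem 1.

## REFERENCES

1. Barron, A. R. (1985). *Logically Smooth Density Estimation.* Ph.D. thesis, Stanford University.
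2. Cover, T. M. and Thomas, J. A. (1991). *Elements of Information Theory.* Wiley, New York.
3. Csiszár, I. and Körner, J. (1981). *Information Theory: Coding Theorems for Discrete Memoryless Systems.* Academic Press.
4. D'yachkov, A. G. and Rashad, A. M. (1989). Universal decoding for random design of screening experiments. *Microelectronics and Reliability* **29**, 965–971.
5. Elkayam, N. and Feder, M. (2026). Universal decoding via the pairwise error probability. arXiv:2609.27887.
6. Gallager, R. G. (1968). *Information Theory and Reliable Communication.* Wiley, New York.
7. Hayashi, M. (2009). Universal coding for classical-quantum channel. *Comm. Math. Phys.* **289**, 1087–1098.
8. Lomnitz, Y. and Feder, M. (2012). Communication over individual channels – a general framework. arXiv:1203.1406.
9. Malyutov, M. B. (1979). On the limit rate of screening designs. *Theory Probab. Appl.* **24**, No. 3.
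10. Malyutov, M. B. and Mateev, P. S. (1980). Planning of screening experiments for a nonsymmetric response function. *Math. Notes* **27**, 57–68.
11. Malyutov, M. and Sadaka, H. Maximization of empirical Shannon information in testing significant variables of linear model. SFB 373, Humboldt University, Berlin.
12. Moulin, P. (2008). Universal fingerprinting: capacity and random-coding exponents. arXiv:0801.3837.
13. Scarlett, J. and Cevher, V. (2015). Limits on support recovery with probabilistic models: an information-theoretic framework. arXiv:1501.07440.
14. Scarlett, J. and Cevher, V. (2016). Converse bounds for noisy group testing with arbitrary measurement matrices. arXiv:1602.00875.
15. Shtarkov, Yu. M. (1987). Universal sequential coding of single messages. *Problems of Information Transmission* **23**, 175–186.
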